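# Weakly convex hulls of random samples: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\theta$-convex hull of a finite set grows from the set itself to its convex hull as $\theta$ increases. We ask when this happens for $n$ uniform random points in a convex body of unit volume in Euclidean $d$-space. For every $d\ge 2$, we prove that there is a sharp threshold, located at $n\theta^d=\Theta\big((\log\log n/\log n)^{(d-1)/2}\big)$. Below it, the hull has vanishing volume. Above it, one block fills almost the whole body, and for smooth bodies this block is exactly the convex hull of the sample. It follows that the consistent hypothesis finding algorithm for weakly convex sets can have an all-or-nothing learning curve. In the plane, the result also determines the order of the threshold of the domain convexification model from statistical physics. The exponent of the logarithm is $1/2$, whereas $2/3$ had been predicted. The main tool is a packing inequality for increasing chains of convex sets, which we derive from the Blaschke–Santaló inequality.

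**Keywords:** weak convexity • concept learning • sharp threshold • bootstrap percolation • mean width

## 1 Introduction

A closed subset of $\mathbb R^d$ is *$\theta$-convex* if it contains the segment between any two of its points at distance at most $\theta$. Stadtländer, Horváth and Wrobel (2021) introduced such *weakly convex* sets, in general metric spaces, as hypotheses for concept learning. Their consistent hypothesis finding (CHF) algorithm moves up the chain of $\theta$-convex hulls of the positive examples and returns the last hull that avoids the negative ones. The quality of its output therefore depends on what this chain looks like for a random sample.

We study the basic case of $n$ independent uniform points in a convex body of volume one. *How large must $\theta$ be for the $\theta$-convex hull to become the convex hull, and does the chain pass through hypotheses of intermediate size on the way?* The natural parameter is $\lambda=n\theta^d$. If $\lambda$ is small, then almost all sample points have no other point within distance $\theta$. However, joining two blocks adds new territory, which can bring further blocks within reach. One unusual cluster of points may thus absorb the entire sample.

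We show that this happens at a sharp threshold $\lambda_n$, which does not depend on the body and satisfies
$$\lambda_n=\Theta\left(\Big(\frac{\log\log n}{\log n}\Big)^{(d-1)/2}\right).$$
With high probability, the hull has volume $o(1)$ for $\lambda\le(1-\varepsilon)\lambda_n$ and volume $1-o(1)$ for $\lambda\ge(1+\varepsilon)\lambda_n$ (Theorem 13). For a target made of two convex blocks separated by a narrow gap, we deduce that the error of the CHF algorithm drops from almost one to almost zero when the sample grows by a factor $1+\varepsilon$ (Theorem 14).

The core of the proof is an estimate for a sparse Poisson process (Theorem 10). In units of $\theta$, a block must reach a diameter of order $R=\lambda^{-2/(d-1)}$ before it grows on its own, and it does so with probability $\exp(-\Theta(R\log R))$. The upper bound on this probability is the hard part, since blocks can be arbitrary polytopes. We measure a block by its mean width, and prove that a growing convex set meets only few places where a new point would increase its mean width substantially (Lemma 5).

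**Outline** Section 2 discusses earlier work, and Section 3 lists the tools we use. Section 4 contains the deterministic geometry. Section 5 estimates the probability of a large block. The threshold and its consequence for learning are proved in Section 6, and Section 7 states open problems.

## 2 Related Work

Stadtländer et al. (2021) prove that weakly convex sets decompose uniquely into blocks and give efficient CHF algorithms. They obtain PAC bounds for the Manhattan distance. For the Euclidean plane, they note that their argument does not apply, because convex polygons have unbounded VC-dimension. The related process of merging intersecting convex hulls has been studied algorithmically by Barba et al. (2013) and Dahlhaus et al. (2019).

The work closest to ours is that of Martin-Calle and Pierre-Louis (2023). They scatter equal discs in the plane and repeatedly replace overlapping domains by their convex hull. For discs of diameter $\theta$, the final domains are the blocks of the $\theta$-convex hull of the centres, enlarged by $\theta/2$. Their simulations show an abrupt transition, but do not decide whether its threshold tends to zero. They give a heuristic argument for a threshold of order $(\log n)^{-2/3}$. We know of no earlier proof that the threshold vanishes or is sharp. Theorem 13 proves both and shows that the predicted exponent is incorrect.

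For the Manhattan distance, blocks are boxes, and joining them is a continuum version of two-neighbour bootstrap percolation. The threshold of that lattice model has order $(\log n)^{-(d-1)}$ (Aizenman and Lebowitz, 1988), and Holroyd (2003) found its constant in the plane. We borrow three ideas from this literature. Proposition 4(ii) is the Aizenman–Lebowitz lemma. The case distinction in Lemma 9 is modelled on Holroyd's hierarchies. Proving sharpness without identifying the constant follows Balogh and Bollobás (2003). The lattice estimates themselves rely on blocks having a fixed finite set of facet directions, and so do not carry over. The use of polarity in Lemma 5 is related to its use for caps of a single convex body by Arya et al. (2012).

## 3 Preliminaries

Fix $d\ge2$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. Further dependencies are shown by subscripts. We write $B(x,r)$ for closed Euclidean balls and put $\mathbb B=B(0,1)$. A *convex body* is a compact convex set with non-empty interior. An event holds *with high probability* (whp) if its probability tends to one as $n\to\infty$.

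For a finite set $A$ and $\theta>0$, let $\rho_\theta(A)$ be the smallest $\theta$-convex set containing $A$. It is monotone in $A$ and in $\theta$. Two of its points lie in the same *block* if they are linked by a finite sequence in $\rho_\theta(A)$ with steps of length at most $\theta$. Blocks are closed, connected and locally convex. They are therefore convex by the theorem of Tietze (1928) and Nakajima (1928), as Stadtländer et al. observe for $d=2$.

For a non-empty compact set $P$, let $h_P(u)=\max_{x\in P}\langle x,u\rangle$. Let $\mu$ be the uniform probability measure on $\mathbb B$, and define
$$w(P)=\int h_P\,d\mu .$$
This is a constant multiple of the mean width. It is monotone, translation invariant, and equal to $w(\operatorname{conv}P)$. Moreover,
$$c\operatorname{diam}P\le w(P)\le\operatorname{diam}P,\qquad w(P+r\mathbb B)\le w(P)+r. \tag{1}$$
For convex $P$ and $Q$ we have
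$$w(P\cup Q)\le w(P)+w(Q)+\operatorname{dist}(P,Q). \tag{2}$$
To see this, put the origin at a point of $P$ nearest to $Q$. Then $h_P$ and $h_Q+\operatorname{dist}(P,Q)$ are non-negative on $\mathbb B$, so their sum is at least $\max\{h_P,h_Q\}$.

A *$p$-random subset* of a finite set $V$ contains each element independently with probability $p$. We denote its law by $\mathbb P_p$. A family of sets is *increasing* if it is closed under taking supersets. We use the following known results.

**Theorem 1.**

(i) *(Blaschke–Santaló; see Schneider, 2014.) If $N$ is a convex body with centroid $z$, then $\operatorname{vol}(N)\operatorname{vol}((N-z)^\circ)\le\operatorname{vol}(\mathbb B)^2$. Here $M^\circ=\{y:\langle y,u\rangle\le1\text{ for all }u\in M\}$.*

(ii) *(Bronshtein, 1976.) For $r\ge1$, there is a family of at most $\exp(Cr^{(d-1)/2})$ compact convex sets such that every non-empty compact convex subset of $B(0,r)$ is within Hausdorff distance $1/4$ of one of them.*

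(iii) *(Haussler and Welzl, 1987, applied to John ellipsoids.) Whp, $n$ independent uniform points in a convex body $K$ of volume one meet every convex subset of $K$ of volume at least $C(\log n)/n$.*

(iv) *(Harris–FKG; see Last and Penrose, 2017.) Increasing events of a Poisson process are non-negatively correlated.*

(v) *(See Grimmett, 1999, Section 2.5.) If $\mathcal E\subseteq 2^V$ is increasing and $0<p\le p'<1$, then $\mathbb P_p(\mathcal E)\le\mathbb P_{p'}(\mathcal E)^{\log p/\log p'}$.*

We also need a form of the inequality of van den Berg and Kesten (1985). It follows from the standard splitting argument, which is given in the Appendix.

**Lemma 2.** *Let $Z$ be a $p$-random subset of $V$, let $\mathcal E_1,\dots,\mathcal E_N\subseteq2^V$ be increasing, and let $\mathcal U$ be a family of subsets of $\{1,\dots,N\}$. Let $\xi_1,\dots,\xi_N$ be independent Bernoulli variables with means $\mathbb P_p(\mathcal E_i)$. Then the probability that, for some $I\in\mathcal U$, the set $Z$ contains pairwise disjoint sets $W_i\in\mathcal E_i$ $(i\in I)$ is at most*
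$$\mathbb P(\text{for some } I\in\mathcal U,\ \xi_i=1\text{ for all }i\in I).$$

## 4 The Geometry of Growing Blocks

We first give a name to the point sets that generate a single block.

**Definition 3.** A finite set is a *$\theta$-cluster* if it is a singleton, or if it is the disjoint union of two $\theta$-clusters whose convex hulls have distance at most $\theta$.

**Proposition 4.** *Let $A$ be finite and $\theta>0$.*

(i) *The convex hull of every $\theta$-cluster in $A$ lies in one block of $\rho_\theta(A)$, and every block is the convex hull of such a cluster. A block contains all points of $A$ within distance $\theta$ of it.*

(ii) *A $\theta$-cluster $S$ has at least $1+\operatorname{diam}(S)/\theta$ points. If $\operatorname{diam}S\ge D>0$, then $S$ contains a $\theta$-cluster with diameter in $[D,2D+\theta]$.*

(iii) *If each point of a $\theta$-cluster is moved by at most $\eta$, then the resulting set is a $(\theta+2\eta)$-cluster.*

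*Proof.* The first claim of (i) follows by induction from the convexity of blocks, and the last holds by the definition of blocks. For the second, start with the partition of $A$ into singletons, and merge two parts as long as their convex hulls have distance at most $\theta$. The convex hulls of the final parts lie in $\rho_\theta(A)$, are more than $\theta$ apart, and have a $\theta$-convex union. Hence they are the blocks.

Merging $S_1$ and $S_2$ gives diameter at most $\operatorname{diam}S_1+\operatorname{diam}S_2+\theta$. This yields the first claim of (ii) by induction. For the second, take an inclusion-minimal cluster in $S$ of diameter at least $D$.

For (iii), let $S'$ be the moved set. By induction, the image of each cluster used to build the original one lies in a single block of $\rho_{\theta+2\eta}(S')$. So this hull has one block, and the merging procedure for $S'$ ends with one part. ∎

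### 4.1 A Packing Inequality for Chains of Convex Sets

Consider a convex set that grows, and a point that comes within its reach. The next lemma limits the number of positions at which such a point can increase $w$ by a given amount.

**Lemma 5.** *Let $a,D\ge1$, and let $P_0\subseteq\dots\subseteq P_m$ be non-empty compact convex sets with $w(P_m)\le D$. Let $X\subseteq\mathbb Z^d$. For each $x\in X$, let $\tau(x)$ be an index with $\operatorname{dist}(x,P_{\tau(x)})\le a$, and put*
$$\omega(x)=w\big(P_{\tau(x)}\cup B(x,a)\big)-w\big(P_{\tau(x)}\big).$$
*Then $0\le\omega\le2a$, and for all $t>0$,*
$$|\{x\in X:\omega(x)\ge t\}|\le C_aD/t^2. \tag{3}$$
*Furthermore, $\sum_x\omega(x)\le C_aD^{(d+1)/2}$ and $\sum_x\omega(x)^3\le C_aD$.*

*Proof.* Translating the sets and the lattice together, we may assume $0\in P_0$. Write $h_i$ for $h_{P_i}$, and define the convex body
$$N(x)=\{u\in\mathbb B: h_{\tau(x)}(u)\le\langle x,u\rangle+a\}.$$
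For all $u\in\mathbb B$ we have
$$\langle x,u\rangle\le h_{\tau(x)}(u)+a. \tag{4}$$
So adding $B(x,a)$ raises the support function by at most $2a$ on $N(x)$, and not at all on the rest of $\mathbb B$. Thus $\omega(x)\le2a\,\mu(N(x))$.

Let $z(x)$ be the centroid of $N(x)$, and let $M(x)=\frac12(N(x)+z(x))\subseteq N(x)$. Put $X_t=\{x\in X:\omega(x)\ge t\}$. Then
$$\mu(M(x))=2^{-d}\mu(N(x))\ge c_at\qquad(x\in X_t). \tag{5}$$

We claim that for every $u\in\mathbb B$ and every integer $j$, the set
$$Y=\{x\in X_t: u\in M(x),\ j\le\langle x,u\rangle<j+1\}$$
has at most $C_a/t$ elements. If $Y$ is non-empty, choose $x^*\in Y$ with $\tau(x^*)$ maximal, and put $N=N(x^*)$ and $z=z(x^*)$. For $x\in Y$ and $u'\in N$, inequality (4) and the choice of $x^*$ give
$$\langle x,u'\rangle\le h_{\tau(x^*)}(u')+a\le\langle x^*,u'\rangle+2a.$$
We also have $\langle x-x^*,u\rangle\ge-1$. Hence every point $y$ of the unit cube centred at $x$ satisfies
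$$\langle y-x^*,u'-u\rangle\le a':=2a+1+\sqrt d\qquad\text{for all }u'\in N.$$
Write $u=\frac12(u_0+z)$ with $u_0\in N$. For $u_1\in N$, the choice $u'=\frac12(u_0+u_1)$ gives $\langle y-x^*,u_1-z\rangle\le2a'$. So the unit cubes centred at the points of $Y$ all lie in $x^*+2a'(N-z)^\circ$. By Theorem 1(i) and (5), this set has volume at most $C_a/t$, which proves the claim.

If $u\in M(x)$, then $-a\le\langle x,u\rangle\le h_m(u)+a\le CD+a$. So only $C_aD$ values of $j$ occur, and each $u$ lies in $M(x)$ for at most $C_aD/t$ points $x\in X_t$. Integrating over $u$ and using (5) gives (3).

Finally, $|X|\le C_aD^d$ by (1). Therefore
$$\sum_x\omega(x)\le C_a\int_0^\infty\min\{D^d,D/t^2\}\,dt=2C_aD^{(d+1)/2},$$
and $\sum_x\omega(x)^3=\int_0^{2a}3t^2|X_t|\,dt\le C_aD$. ∎

### 4.2 Long Blocks Fill the Body

If a point set has no large convex holes, then one long segment is enough to make a block spread.

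**Lemma 6.** *Let $0<\delta<1/2$, and let $v$ be sufficiently large in terms of $d$ and $\delta$. Let $K$ be a convex body, and put $K^*=\{x:B(x,v^3+1)\subseteq K\}$. Suppose that a finite set $A$ meets every compact convex subset of $K$ that has volume at least $v$ and contains a ball of diameter $1-\delta$. If a block $P$ of $\rho_1(A)$ contains a segment of length $v^6/2$ lying in $K^*$, then $B(x,v^3)\subseteq P$ for all $x\in K^*$.*

*Proof.* Choose coordinates in $\mathbb R\times\mathbb R^{d-1}$ so that the segment is $[-v^6/4,v^6/4]\times\{0\}$. Let $B'(s)$ be the ball of radius $s$ about the origin of $\mathbb R^{d-1}$. Suppose that $P\supseteq[-\ell,\ell]\times B'(s)$, where $v^2\le\ell\le v^6/4$ and $0\le s\le v^3$. For a unit vector $u\in\mathbb R^{d-1}$, consider
$$[\ell-v^2,\ell]\times\{y\in B'(s+1):\langle y,u\rangle\ge s+\delta\}.$$
This set lies in $K$, contains a ball of diameter $1-\delta$, and has volume at least $cv^2\ge v$. So it contains a point of $A$. That point is within distance $1$ of $P$ and hence belongs to $P$.

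As $u$ varies, the convex hull of the projections of these points to $\mathbb R^{d-1}$ contains $B'(s+\delta)$. The same holds at the other end of the cylinder. By convexity,
$$P\supseteq[-\ell+v^2,\ell-v^2]\times B'(s+\delta).$$
After $\lceil v^3/\delta\rceil$ such steps, starting from $s=0$, the half-length is still at least $v^3$. So $B(0,v^3)\subseteq P$.

Now suppose that $B(x,v^3)\subseteq P$ for some $x\in K^*$. Each cap of height $1-\delta$ of $B(x,v^3+1)$ contains a ball of diameter $1-\delta$ and has volume at least $cv^{3(d-1)/2}\ge v$. So it contains a point of $A$, which again lies in $P$. Hence $B(x,v^3+\delta)\subseteq P$. Since $K^*$ is convex, we can move the centre to any point of $K^*$ in steps of length at most $\delta$. ∎

## 5 The Probability of a Large Block

Let $\Pi_\lambda$ be a Poisson process of intensity $\lambda$ on $\mathbb R^d$. Throughout this section $\lambda$ is sufficiently small, and
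$$R=\lambda^{-2/(d-1)},\qquad\Lambda=\log(1/\lambda).$$
Let $q(\lambda,H)$ be the probability that $\Pi_\lambda\cap[-4H,4H]^d$ contains a $1$-cluster of diameter at least $H$. For $H,M\ge1$,
$$\mathbb P\big(\Pi_\lambda\cap[-MH,MH]^d\text{ contains a 1-cluster of diameter}\ge H\big)\le CM^dq(\lambda,H). \tag{6}$$
Indeed, by Proposition 4(ii) there is then a cluster with diameter in $[H,3H]$, and it lies in one of $CM^d$ fixed translates of $[-4H,4H]^d$.

### 5.1 The Lower Bound

We force a block of radius $CR$ to form, and then show that no larger convex set can stop it.

**Lemma 7.** *For all $H\ge R$, we have $q(\lambda,H)\ge e^{-CR\Lambda}$.*

*Proof.* Let $r_0=C'R$, where $C'$ is a large constant. By (6), we may assume $H\ge dr_0$. For each $r=2^jr_0$ with $j\ge0$, and each set $Q$ in the family given by Theorem 1(ii) for $B(0,4r)$, define
$$F(r,Q)=\{x\in B(0,3r):1/4<\operatorname{dist}(x,Q)\le3/4\}.$$
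Let $c'$ be half the volume of the unit ball of $\mathbb R^{d-1}$. Let $\mathcal A$ be the event that $\Pi_\lambda$ meets every set $F(r,Q)$ whose volume is at least $c'r^{d-1}$. Since $\lambda r^{d-1}=(r/R)^{(d-1)/2}r^{(d-1)/2}$, for large $C'$ we have
$$1-\mathbb P(\mathcal A)\le\sum_r\exp\big(Cr^{(d-1)/2}-c'\lambda r^{d-1}\big)\le\tfrac12 .$$

Let $\mathcal A'$ be the event that $\Pi_\lambda$ meets each ball $B(ie_j/2,1/8)$, where $e_1,\dots,e_d$ is the standard basis and $i$ is an integer with $|i|\le\lceil2\sqrt d(r_0+1)\rceil$. Then $\mathbb P(\mathcal A')\ge(c\lambda)^{CR}$. By Theorem 1(iv), $\mathbb P(\mathcal A\cap\mathcal A')\ge e^{-CR\Lambda}$.

Suppose both events hold. Choosing one point from each of these balls gives a $1$-cluster whose convex hull contains $B(0,r_0)$. Let $P$ be the block of $\rho_1(\Pi_\lambda\cap[-4H,4H]^d)$ containing it, and let $r=2^jr_0$ be maximal with $B(0,r)\subseteq P$. It suffices to show that $r\ge H$.

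Assume $r<H$. By maximality, $h_P(u)<2r$ for some unit vector $u$. Choose $Q$ in the family within Hausdorff distance $1/4$ of $P\cap B(0,4r)$. For $y\perp u$ with $\|y\|\le r$, the segment from $y$ to $y+(2r+1)u$ lies in $B(0,3r)$. Along it, the distance to $Q$ rises from at most $1/4$ to at least $3/4$. So the segment meets $F(r,Q)$ in length at least $1/2$, and $\operatorname{vol}F(r,Q)\ge c'r^{d-1}$.

Hence $F(r,Q)$ contains a point of $\Pi_\lambda$. This point lies in $[-4H,4H]^d$, outside $P$, and within distance $1$ of $P$. This contradicts Proposition 4(i). ∎

### 5.2 The Upper Bound

We pass to a lattice. Let $b=1+\sqrt d$ and $V=\mathbb Z^d\cap[-5R,5R]^d$, so that $|V|\le\lambda^{-5}$. In Lemmas 8 and 9, *cluster* means $b$-cluster. Let $Z$ be a $\lambda$-random subset of $V$, and define
$$f(D)=\mathbb P\big(Z\text{ contains a cluster }S\text{ with }w(S)\ge D\big).$$
By (1), we can fix a constant $C_0\ge b$ such that $\operatorname{diam}S\le C_0k$ whenever $k\ge1$ and $w(S)<k+1$. Put
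$$k_0=\lceil40b\rceil,\qquad a=C_0k_0+b,\qquad D_0=\lambda^{-1/(3d)}.$$
Small scales are handled by counting points.

**Lemma 8.** *If $k_0\le D\le D_0$, then $f(D)\le\lambda^{D/(4b)}/|V|$.*

*Proof.* By (1) and Proposition 4(ii), the event implies that at least $D/b$ points of $Z$ lie within distance $2D+b$ of some point of $V$. Thus
$$f(D)\le|V|(CD^d\lambda)^{\lceil D/b\rceil}\le|V|\lambda^{D/(2b)}.$$
The claim follows from $\lambda^{D/(4b)}\le\lambda^{10}\le|V|^{-2}$. ∎

The next lemma passes an exponential bound to a larger scale, with only a small loss in the rate.

**Lemma 9.** *There is a constant $C_1\ge1$ with the following property. Let $D_0\le D\le R$ and $1\le\alpha\le\Lambda/(4a)$. If $f(k)\le e^{-\alpha k}$ for all real $k\in[2D_0/3,2D/3]$, then*
$$f(D)\le\exp\Big(-\alpha D\big(1-C_1\sqrt{D/R}-5/\Lambda\big)\Big).$$

*Proof.* By Lemma 2, the probability that $Z$ contains two disjoint clusters with $w\ge2D/3$ is at most $e^{-4\alpha D/3}$. Suppose that it does not, but contains a cluster $S$ with $w(S)\ge D$. Split $S$ as in Definition 3, set aside a part with $w<2D/3$, and repeat with the other part. Reversing the order gives a partition $S=\{o\}\cup S_1\cup\dots\cup S_m$ into clusters with $w(S_i)<2D/3$ and
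$$\operatorname{dist}\big(\operatorname{conv}S_i,\operatorname{conv}(\{o\}\cup S_1\cup\dots\cup S_{i-1})\big)\le b .$$
We replace these clusters by independent objects and then apply a martingale argument. Put $\beta=\alpha(1-3/\Lambda)$.

*Step 1: grains.* To each cluster $S'\subseteq V$ with $w(S')<2D/3$ we assign a convex set $G\supseteq S'$, its *grain*, and an increasing family $\mathcal E_G$ containing $S'$. Let $k=\lfloor w(S')\rfloor$, and let $x$ be the lexicographically first point of $S'$.

- If $k<k_0$, the grain is *small*. We take $G=B(x,C_0k_0)$, and $\mathcal E_G$ consists of the subsets of $V$ that contain $x$.
- If $k_0\le k\le D_0$, the grain is *medium*, and $G=B(x,C_0k)$.
- If $k>D_0$, the grain is *large*. Fix a grid of cubes of diameter $k/\Lambda$, and let $G$ be the convex hull of the cubes that meet $S'$.

Medium and large grains carry the label $k$, and grains with different labels count as distinct. For these grains, $\mathcal E_G$ consists of the subsets of $V$ that contain a cluster with $w\ge k$. Thus $p_G:=\mathbb P(Z\in\mathcal E_G)$ equals $\lambda$ for small grains and $f(k)$ for the others. We claim that
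$$\sum_{G\text{ medium or large}}p_G\,e^{\beta(w(G)+b)}\le1. \tag{7}$$

There are at most $|V|$ medium grains with label $k$. Each satisfies
$$\beta(w(G)+b)\le\frac{2C_0k\Lambda}{4a}\le\frac{k\Lambda}{8b}.$$
By Lemma 8, medium grains contribute at most $\sum_{k\ge k_0}\lambda^{k/(8b)}$.

There are at most $|V|2^{C\Lambda^d}$ large grains with label $k$, since $G$ is determined by $x$ and a set of grid cubes within distance $C_0k$ of $x$. By (1), each has $w(G)+b\le k(1+2/\Lambda)$. By the hypothesis on $f$, its term in (7) is at most $e^{-\alpha k/\Lambda}$. So large grains contribute at most $R|V|2^{C\Lambda^d}e^{-D_0/\Lambda}$. Both contributions tend to zero with $\lambda$, which proves (7).

*Step 2: independence.* Replace each $S_i$ by its grain and delete repetitions. We obtain distinct grains $G_1,\dots,G_l$ such that
$$\begin{aligned}&\operatorname{dist}\big(G_i,\operatorname{conv}(\{o\}\cup G_1\cup\dots\cup G_{i-1})\big)\le b\quad\text{for all } i,\\ &w(\{o\}\cup G_1\cup\dots\cup G_l)\ge D.\end{aligned} \tag{8}$$
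Moreover, $Z$ contains pairwise disjoint members of $\mathcal E_{G_1},\dots,\mathcal E_{G_l}$. Now declare each grain $G$ *present* independently with probability $p_G$. By Lemma 2, it suffices to bound the probability that (8) holds for some $o\in V$ and some sequence of present grains.

*Step 3: exploration.* Fix $o$ and an ordering of the grains, and start with $P_0=\{o\}$. As long as $w(P_t)<D$ and some unexamined grain is within distance $b$ of $P_t$, examine the first such grain $G$. Put $P_{t+1}=\operatorname{conv}(P_t\cup G)$ if $G$ is present, and $P_{t+1}=P_t$ otherwise. In both cases, record
$$\omega_G=w(P_t\cup G)-w(P_t).$$
If the exploration stops with $w<D$, then every present grain within distance $b$ of the final set lies in that set. By induction on $i$, no sequence of present grains can then satisfy (8). So it suffices to bound the probability that the exploration reaches $w\ge D$.

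Let $\Gamma_t$ be the sum of $p_G(e^{\beta\omega_G}-1)$ over the first $t$ examined grains. Since $1+s\le e^s$, the process $\exp(\beta w(P_t)-\Gamma_t)$ is a supermartingale with initial value $1$.

We bound $\Gamma_t$ deterministically. By (2) and (7), medium and large grains contribute at most $1$. The centres of the examined small grains are distinct lattice points. Each is within distance $a$ of the current set when it is examined, and that set has $w<D$. So Lemma 5 applies to them, and $\omega_G\le\omega(x)$ for the small grain with centre $x$. Using $e^s-1\le2s+s^3e^s$ for $s\ge0$, small grains contribute at most
$$2\lambda\beta\sum_x\omega(x)+\lambda\beta^3e^{2a\beta}\sum_x\omega(x)^3\le C\beta\lambda D^{(d+1)/2}+C\beta\Lambda^2\lambda^{1/2}D.$$
Here $\lambda D^{(d-1)/2}=(D/R)^{(d-1)/2}\le\sqrt{D/R}$. Hence
$$\Gamma_t\le1+\beta D\big(C_1\sqrt{D/R}+1/\Lambda\big).$$
By optional stopping and Markov's inequality, the exploration reaches $w\ge D$ with probability at most
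$$\exp\Big(1-\alpha D\big(1-C_1\sqrt{D/R}-4/\Lambda\big)\Big).$$
Sum over $o\in V$ and add $e^{-4\alpha D/3}$. Since $2e|V|\le e^{\alpha D/\Lambda}$, the lemma follows. ∎

Iterating Lemma 9 gives a bound that matches Lemma 7.

**Theorem 10.** *For all sufficiently small $\lambda$ and all $H\ge R$,*
$$e^{-CR\Lambda}\le q(\lambda,H)\le H^de^{-cR\Lambda}.$$

*Proof.* Only the upper bound remains. Let $D_j=(3/2)^jD_0$, and let $J$ be the largest index with $C_1\sqrt{D_J/R}\le1/4$. Then $cR\le D_J\le R$ and $J\le C\Lambda$. Define
$$\alpha_0=\Lambda/(4a),\qquad\alpha_j=\alpha_{j-1}\big(1-C_1\sqrt{D_j/R}-5/\Lambda\big)\quad(1\le j\le J).$$
Each factor is at least $1/2$, and $\sum_{j\le J}(C_1\sqrt{D_j/R}+5/\Lambda)\le C$. So $\alpha_J\ge c\Lambda\ge1$. By induction on $j$, Lemmas 8 and 9 give $f(D)\le e^{-\alpha_jD}$ for all $D\in[2D_0/3,D_j]$.

Round the points of $\Pi_\lambda\cap[-4R,4R]^d$ to the nearest lattice points. The resulting set is stochastically dominated by $Z$. By Proposition 4(iii) and (1), a $1$-cluster of diameter at least $R$ becomes a $b$-cluster with $w\ge cR$. As $f$ is non-increasing, we get $q(\lambda,R)\le e^{-cR\Lambda}$. Finally, $q(\lambda,H)\le H^dq(\lambda,R)$ by (6). ∎

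### 5.3 Changing the Intensity

The constants in Theorem 10 differ, so sharpness needs one more comparison.

**Lemma 11.** *For every $0<\varepsilon\le1$ there is $\kappa>0$ such that, for all $H\ge1$ and all $\lambda$ sufficiently small in terms of $\varepsilon$,*
$$q(\lambda,2H)\le C\,q((1+\varepsilon)\lambda,H)^{1+\kappa/\Lambda}.$$

*Proof.* Define $\eta$ by $(1+\eta)^{d+1}=1+\varepsilon$, so that $\eta<1/3$. Tile space by cubes of diameter $\eta/2$, and consider those meeting $[-8H,8H]^d$. Let $\mathcal E$ be the event that the centres of the occupied cubes contain a $(1+\eta/2)$-cluster of diameter at least $2H-\eta/2$. Let $p$ and $p'$ be the probabilities that a cube is occupied by $\Pi_\lambda$ and by $\Pi_{(1+\eta)\lambda}$, respectively.

Proposition 4(iii) gives $q(\lambda,2H)\le\mathbb P_p(\mathcal E)$. It also shows that $\mathcal E$ implies the existence of a $(1+\eta)$-cluster of Poisson points in $[-9H,9H]^d$ with diameter at least $2H-\eta\ge(1+\eta)H$. Shrinking space by the factor $1+\eta$ and using (6), we obtain $\mathbb P_{p'}(\mathcal E)\le Cq((1+\varepsilon)\lambda,H)$.

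As $\lambda\to0$, we have $p'/p\to1+\eta$ and $\log(1/p')\sim\Lambda$. So $\log p/\log p'\ge1+\kappa/\Lambda$ for a suitable $\kappa>0$. Now apply Theorem 1(v). ∎

## 6 The Threshold for Random Samples

From now on, $v=(\log n)^{d+1}$ and $H=v^6$. The function $q(\cdot,H)$ is continuous and non-decreasing. Let $\lambda_n$ be the least $\lambda$ with $q(\lambda,H)=1/n$.

For fixed $\gamma>0$ and $\lambda=\gamma(\log\log n/\log n)^{(d-1)/2}$, we have $R\le H$ for large $n$, and
$$R\Lambda\sim\tfrac{d-1}2\,\gamma^{-2/(d-1)}\log n.$$
By Theorem 10, $q(\lambda,H)<1/n$ if $\gamma$ is small, and $q(\lambda,H)>1/n$ if $\gamma$ is large. So for large $n$, the number $\lambda_n$ exists and
$$c\Big(\frac{\log\log n}{\log n}\Big)^{(d-1)/2}\le\lambda_n\le C\Big(\frac{\log\log n}{\log n}\Big)^{(d-1)/2}. \tag{9}$$

Fix a convex body $K$ of volume one, and let $A_n$ consist of $n$ independent uniform points of $K$. We first transfer the Poisson estimates to $A_n$.

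**Lemma 12.** *Fix $0<\varepsilon<1$ and a ball $B_0\subseteq K$. Define $\theta_\pm$ by $n\theta_\pm^d=(1\pm\varepsilon)\lambda_n$. Then whp:*

(i) *$A_n$ contains no $\theta_-$-cluster of diameter at least $2H\theta_-$.*

(ii) *$A_n\cap B_0$ contains a $\theta_+$-cluster of diameter at least $H\theta_+/2$.*

(iii) *The convex hulls of all $\theta_+$-clusters in $A_n$ of diameter at most $2H\theta_+$ together cover volume $o(1)$.*

*Proof.* For fixed $0<\eta<1$, we can couple $A_n$ so that whp it lies between two Poisson processes on $K$ with mean sizes $(1-\eta)n$ and $(1+\eta)n$. For intensities of order $\lambda_n$ we have $\Lambda=O(\log\log n)$, so $n^{\kappa/\Lambda}$ exceeds every fixed power of $\log n$. Lemma 11 therefore gives, for every fixed $M$ and large $n$,
$$q\big((1-\tfrac\varepsilon2)\lambda_n,2H\big)\le\frac{(\log n)^{-M}}n,\qquad q\big((1+\tfrac\varepsilon2)\lambda_n,H/2\big)\ge\frac{(\log n)^M}n.$$

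The body $K/\theta_-$ lies in a cube of volume $O(n/\lambda_n)$. So (i) follows from (6) and the first bound.

The ball $B_0/\theta_+$ contains at least $n/H^d$ disjoint cubes of side $4H$. The restrictions of a Poisson process to these cubes are independent. So (ii) follows from the second bound.

For (iii), we may assume $A_n/\theta_+\subseteq\Pi_\lambda$ with $\lambda=3\lambda_n$. Fix an integer $k\ge1$. Suppose a point $y$ lies in the convex hull of a $1$-cluster of diameter at most $2H$. By Proposition 4(ii), either $B(y,k)$ meets $\Pi_\lambda$, or $B(y,2H)$ contains $k+1$ Poisson points at mutual distances at most $2k+1$. This has probability at most $C_k(\lambda+H^d\lambda^{k+1})$, which tends to zero if $k$ is large enough. Integrate over $y\in K/\theta_+$ and apply Markov's inequality. ∎

Combining this lemma with Lemma 6 gives our main result.

**Theorem 13.** *Let $d\ge2$. There is a sequence $\lambda_n$, depending only on $d$ and satisfying (9), such that the following holds for every convex body $K\subseteq\mathbb R^d$ of volume one, every $0<\varepsilon<1$ and every sequence $\theta=\theta(n)>0$.*

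(i) *If $n\theta^d\le(1-\varepsilon)\lambda_n$, then whp $\rho_\theta(A_n)$ has volume $o(1)$, and all its blocks have diameter at most $n^{-1/d}(\log n)^C$.*

(ii) *If $n\theta^d\ge(1+\varepsilon)\lambda_n$, then whp $\rho_\theta(A_n)$ has a block of volume $1-o(1)$.*

(iii) *If, in case (ii), $K$ is a union of balls of one fixed positive radius, then whp $\rho_\theta(A_n)=\operatorname{conv}A_n$. This includes all convex bodies with $C^2$ boundary.*

*Proof.* By monotonicity, it suffices to consider $\theta=\theta_\pm$. Every $\theta_-$-cluster is a $\theta_+$-cluster. So (i) follows from Proposition 4(i) and Lemma 12(i), (iii).

For (ii), scale by $1/\theta_+$. Since $v\lambda_n/\log n\to\infty$, Theorem 1(iii) shows that whp the scaled sample meets every convex subset of $K'=K/\theta_+$ of volume at least $v$. Apply Lemma 12(ii) with $B_0$ in the interior of $K$. It provides a block $P$ containing the segment required by Lemma 6, which we use with $\delta=1/4$. So $P$ contains $B(x,v^3)$ whenever $B(x,v^3+1)\subseteq K'$. As $v^3\theta_+\to0$, this proves (ii).

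In case (iii), for large $n$, every point of $K'$ lies in a ball of radius $v^3+1$ contained in $K'$. So every sample point is within distance $1$ of $P$, and hence belongs to $P$. ∎

For comparison, the $\theta$-neighbourhood graph of the sample needs $n\theta^d$ of order one to have a giant component, and of order $\log n$ to be connected (Penrose, 2003). The weakly convex hull becomes convex while almost all vertices of this graph are still isolated. When $K$ is a disc, Theorem 13 shows that the critical disc concentration $\pi n\theta^2/4$ in the model of Martin-Calle and Pierre-Louis has order $\sqrt{\log\log n/\log n}$.

### 6.1 An All-or-Nothing Learning Curve

The CHF algorithm chooses $\theta$ from the data, so it might be able to stop inside the threshold window with a partly correct hypothesis. For the following target with two blocks, this does not help it.

Fix a hyperplane $L$ through the interior of $K$. For a gap width $g>0$, let
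$$T=\{x\in K:\operatorname{dist}(x,L)\ge g/2\},\qquad E^+=A_n\cap T,\qquad E^-=A_n\setminus T.$$
The target $T$ is $\theta$-convex for every $\theta<g$. Let $\widehat T$ be the largest hull $\rho_\theta(E^+)$ that is disjoint from $E^-$. This is the output of the algorithm of Stadtländer et al. when its lower bound on $\theta$ is sufficiently small.

**Theorem 14.** *Let $0<\varepsilon<1$, and let $g=g(n)$ satisfy $g\to0$ and $ng\to\infty$. Then whp*
$$\operatorname{vol}(\widehat T\,\triangle\,T)=\begin{cases}1-o(1)&\text{if }ng^d\le(1-\varepsilon)\lambda_n,\\ o(1)&\text{if }ng^d\ge(1+\varepsilon)\lambda_n.\end{cases}$$

*Proof.* Define $\theta_\pm$ as in Lemma 12, with $\varepsilon/2$ in place of $\varepsilon$. Note that $\widehat T\subseteq K$ and $\operatorname{vol}T\to1$.

In the second case, $\theta_+<g$. So $\rho_{\theta_+}(E^+)$ lies in $T$, and therefore in $\widehat T$. Applying the proof of Theorem 13(ii) to each of the two convex parts of $T$ shows that this hull has volume $1-o(1)$.

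In the first case, fix $\delta\in(0,1/2)$ with $g\le(1-2\delta)\theta_-$. We claim that whp, for all $\theta\in[\theta_-,\theta_+]$ simultaneously, $E^+/\theta$ satisfies the assumption on $A$ in Lemma 6 for the body $K/\theta$.

Let $F$ be a convex set as in that assumption, and let $s\ge1-\delta$ be its width perpendicular to $L$. The scaled gap has width at most $1-2\delta\le(1-\delta)s$. So one of the two extreme points of $F$ in this direction lies at least $\delta s/2$ beyond the gap. Contracting $F$ towards that point by the factor $\delta/2$ gives a convex subset of $F\cap(T/\theta)$ of volume at least $(\delta/2)^dv$. The claim now follows from Theorem 1(iii).

Call $\theta\in[\theta_-,\theta_+]$ *long* if a block of $\rho_\theta(E^+)$ contains a segment of length $H\theta/2$ at distance at least $(v^3+1)\theta$ from $\partial K$. Since $ng\to\infty$, whp there is a negative example in a fixed ball that is centred on $L$ and lies in the interior of $K$. By Lemma 6, the hull for every long $\theta$ contains this example.

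By Lemma 12(ii), with $B_0$ in the interior of $K$ and disjoint from $L$, the value $\theta_+$ is long whp. Hence $\widehat T=\rho_\theta(E^+)$ for some $\theta<\theta_+$. If $\theta\le\theta_-$, then $\operatorname{vol}\widehat T=o(1)$ by Theorem 13(i).

Otherwise, $\theta$ lies in $[\theta_-,\theta_+]$ and is not long. Every block that has a point at distance at least $H\theta_+$ from $\partial K$ then has diameter at most $H\theta$. These blocks cover volume $o(1)$ by Lemma 12(iii). All other blocks lie in a boundary layer of volume $o(1)$. ∎

By (9), the step in the learning curve occurs at a sample size of order
$$g^{-d}\Big(\frac{\log\log(1/g)}{\log(1/g)}\Big)^{(d-1)/2}.$$

## 7 Concluding Remarks

We have determined the order of the threshold and shown that it is sharp. We have not shown that $\lambda_n(\log n/\log\log n)^{(d-1)/2}$ converges. In the plane, we expect the limit to exist and to be governed by the critical curvature below which a Poisson process can no longer stop a convex front.

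The extreme points of a sample from a polytope can be far from the rest, and our proof of Theorem 13(iii) does not cover this case. It would be interesting to describe the blocks that survive near the low-dimensional faces. Another question concerns other metrics. Their intervals determine the shapes of blocks, and one may ask which exponents occur besides $(d-1)/2$ for the Euclidean distance and $d-1$ for the lattice model with boxes.

## Appendix

*Proof of Lemma 2.* Let $Z_1,\dots,Z_N$ be independent copies of $Z$, also independent of $Z$. For $U\subseteq V$, let $\mathcal F_U$ be the event that there are $I\in\mathcal U$ and sets $W_i\in\mathcal E_i$ $(i\in I)$ such that $W_i\cap U\subseteq Z_i$ for all $i\in I$, and the sets $W_i\setminus U$ are pairwise disjoint subsets of $Z$. The two probabilities in the lemma are $\mathbb P(\mathcal F_\emptyset)$ and $\mathbb P(\mathcal F_V)$. So it suffices to show that $\mathbb P(\mathcal F_U)\le\mathbb P(\mathcal F_{U\cup\{x\}})$ for $x\notin U$.

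Condition on all the random sets outside $x$. If $\mathcal F_U$ has a witness in which no $W_i$ contains $x$, then both events hold. Otherwise $\mathcal F_U$ requires $x\in Z$, and its conditional probability is $0$ or $p$. In the latter case, fix a witness. Exactly one of its sets $W_i$ contains $x$, and it is a witness for $\mathcal F_{U\cup\{x\}}$ whenever $x\in Z_i$. This has conditional probability $p$. ∎
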